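# Uniqueness and Rates of Iterative Methods for Volterra Equations of the First Kind with Nondifferentiable Kernels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Volterra equations of the first kind are considered for kernels which equal one on the diagonal and have a prescribed concave modulus of continuity in each variable. We determine exactly which pairs of moduli guarantee uniqueness in $L_2$.

For a common modulus $\omega$, exact data, and solutions with $\|x'\|_{L_2}\le1$ and $x(1)=0$, the worst-case errors of Cimmino's method, steepest descent and conjugate gradients, started at zero, are bounded above and below by the flow of $u'=\omega(u)$, taken at two fixed times. The lower bound for conjugate gradients holds for every Krylov method for the normal equation. For each $\gamma>0$ there is a uniquely solvable equation, with a log-Lipschitz kernel and a solution of this kind, on which no such method has error $O(n^{-\gamma})$.

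## 1. Introduction.

When its kernel has bounded first derivatives, the equation

$$(Vx)(s)=\int_0^sK(s,t)x(t)\,dt=y(s),\qquad 0\le s\le 1,\qquad K(s,s)=1,\tag{1.1}$$

reduces to an equation of the second kind. For a kernel which is only continuous this reduction is lost, but least squares iterations can still be carried out. Kammerer and Nashed [11] treated three of them for arbitrary $L_2$ kernels: a continuous form of Cimmino's method, steepest descent, and conjugate gradients. They showed that the iterates approach the least squares solution of minimal norm, $V^\dagger y$, with error $O(n^{-1/2})$ when $V^\dagger y$ lies in the range of $V^*$.

For a smooth kernel in (1.1) their conclusions can be made concrete in two ways. The limit is the only solution, and the range condition just says that $x'\in L_2$ and $x(1)=0$. Our purpose is to find how far uniqueness, and a rate of convergence for such solutions, survive as the kernel becomes rough.

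Uniqueness is settled in Theorem 3.1 by a necessary and sufficient condition on the moduli of continuity in $s$ and in $t$. The two variables play different roles. For example, if the modulus in $t$ is $r^\gamma$ with $0<\gamma<1$, then the modulus $r(\log\log 1/r)^a$ in $s$ guarantees uniqueness exactly when $a\le1$.

For the rates we take the same modulus $\omega$ in both variables. Let $\Phi_\tau(\delta)$ be the value at time $\tau$ of the solution of $u'=\omega(u)$, $u(0)=\delta$. Theorems 4.1 and 5.1 show that the worst-case error after $n$ steps is governed by

$$\Phi_\tau(n^{-1/2})\ \text{ for Cimmino's method and steepest descent},\qquad \Phi_\tau(n^{-2})\ \text{ for conjugate gradients}.$$

The second lower bound applies to every Krylov method for the normal equation. Theorem 5.2 obtains a lower bound of this form from one fixed equation, for infinitely many $n$. The upper and lower bounds use different absolute values of $\tau$, and we do not determine the best ones.

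Nonuniqueness for Volterra equations of the first kind has been studied before, notably in [2], [12]. The relation to earlier work is discussed in Section 6.

## 2. Error Bounds for Linear Operator Equations of the First Kind.

Let $T\ne0$ be a compact operator on a real Hilbert space, with null space $N(T)$ and range $R(T)$. Put $A=T^*T$ and $y=Tx$. All iterations start at $x_0=0$, and $e_n=x-x_n$. Let $\Pi_n$ be the set of real polynomials $p$ of degree at most $n$ with $p(0)=1$.

**Definition 2.1.** A *Krylov method* is any rule for which $x_n$ lies in the span of $T^*y,AT^*y,\dots,A^{n-1}T^*y$. Its error is at least

$$D_n(T,x)=\inf\{\|p(A)x\|:p\in\Pi_n\}.$$

Its iterates lie in $N(T)^\perp$, so $\|x_n-T^\dagger y\|\le\|e_n\|$, with equality if $T$ is injective.

The three methods of [11] are Krylov methods. Two have the form $e_{i+1}=(I-\alpha_iA)e_i$. In *Cimmino's method*, $\alpha_i=2/\beta$, where $\beta$ is the square of the Hilbert–Schmidt norm of $T$. In *steepest descent*, $\alpha_i=\langle A^2e_i,e_i\rangle/\langle A^3e_i,e_i\rangle$. In the *conjugate gradient method*, $e_n=p(A)x$, where $p$ minimizes $\|Tp(A)x\|$ over $\Pi_n$. An iteration which reaches $Ae_i=0$ remains stationary.

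**Proposition 2.1.** *Suppose that $\sigma,\epsilon>0$ and*

$$|\langle f,x\rangle|\le\epsilon\max\{\|f\|,\|Tf\|/\sigma\}\quad\text{for all }f.\tag{2.1}$$

*(a) For a constant step $0<\alpha<2/\|T\|^2$ put $\gamma=\alpha(2-\alpha\|T\|^2)$. For steepest descent put $\gamma=\|T\|^{-2}$. In both cases*

$$\|e_n\|^2\le\epsilon^2\left(1+\frac1{n\gamma\sigma^2}\right).$$

*(b) If $m\geq1$, $2m-1\le n$, and at most $m$ singular values of $T$ exceed $m\sigma$, then the conjugate gradient method satisfies $\|e_n\|\le2^{1/4}\epsilon$.*

*Proof.* Let $B=(A+\sigma^2I)^{-1}$ and $\nu_i=\langle Be_i,e_i\rangle$. For $f=Bx$ we have $\sigma^2\|f\|^2+\|Tf\|^2=\nu_0$. Thus (2.1) gives $\nu_0\le\epsilon^2/\sigma^2$.

(a) We claim that $\|e_i\|$ is nonincreasing and that

$$\nu_i-\nu_{i+1}=2\alpha_i\langle ABe_i,e_i\rangle-\alpha_i^2\langle A^2Be_i,e_i\rangle\ge\gamma\langle ABe_i,e_i\rangle.\tag{2.2}$$

Both claims are clear for a constant step. For steepest descent, the Schwarz inequality gives $\alpha_i\langle A^2e_i,e_i\rangle\le\langle Ae_i,e_i\rangle$, which proves the first. For the second, weight the spectral measure of $e_i$ by $\lambda/(\lambda+\sigma^2)$ and apply Chebyshev's integral inequality to the increasing functions $\lambda$ and $\lambda(\lambda+\sigma^2)$. This yields $\alpha_i\langle A^2Be_i,e_i\rangle\le\langle ABe_i,e_i\rangle$, and (2.2) follows because $\alpha_i\ge\|T\|^{-2}$.

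For $i<n$ we now have $\langle ABe_i,e_i\rangle=\|e_i\|^2-\sigma^2\nu_i\ge\|e_n\|^2-\epsilon^2$. Summing (2.2) proves (a).

(b) Define $q\in\Pi_{m-1}$ by

$$q(m^2\sigma^2\sin^2\theta)=\left(\frac{\sin m\theta}{m\sin\theta}\right)^2 .$$

Then $0\le q(\lambda)\le\min\{1,\sigma^2/\lambda\}$ on $[0,m^2\sigma^2]$. Multiply $q$ by $1-\lambda/\lambda_j$ for each eigenvalue $\lambda_j>m^2\sigma^2$ of $A$. The product $\tilde q\in\Pi_n$ satisfies $\lambda(\lambda+\sigma^2)\tilde q^2\le2\sigma^4$ on the spectrum. Hence

$$\|Te_n\|^2\le2\sigma^4\nu_0\le2\sigma^2\epsilon^2.$$

We next check that $\langle x_n,e_n\rangle\ge0$. This product is zero if $Te_n=0$. Otherwise let $\mu$ be the spectral measure of $x$. The minimizing polynomial $p$ is nonzero in $L_2(\lambda^2d\mu)$ and orthogonal there to all polynomials of degree less than $n$. It therefore has $n$ positive zeros, so $p'(0)<0$. Using orthogonality twice,

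$$\langle x_n,e_n\rangle=\int(1-p)p\,d\mu=-p'(0)\int\lambda p\,d\mu=-p'(0)\int\lambda p^2d\mu\ge0 .$$

Consequently $\|e_n\|^2\le\langle e_n,x\rangle\le\epsilon\max\{\|e_n\|,\sqrt2\,\epsilon\}$, which proves (b). ∎

## 3. Uniqueness for Volterra Equations of the First Kind with Nondifferentiable Kernels.

From now on $\|\cdot\|$ is the norm of real $L_2[0,1]$, $T=V$, and $(Jf)(s)=\int_0^sf(t)\,dt$.

A *modulus* is a continuous, strictly increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Thus $r/\omega(r)$ is nondecreasing, and $\min\{1,u/h\}\le\omega(u)/\omega(h)$.

**Definition 3.1.** The class $\mathcal K(\omega_1,\omega_2)$ consists of the real kernels on $0\le t\le s\le1$ with $K(s,s)=1$ and

$$|K(s,t)-K(s',t)|\le\omega_1(|s-s'|),\qquad|K(s,t)-K(s,t')|\le\omega_2(|t-t'|).\tag{3.1}$$

We write $k=K-1$ for $t\le s$ and $k=0$ for $t>s$. This extension again satisfies (3.1), and it is the kernel of $V-J$.

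For a modulus $\omega$ and $\delta>0$, the flow of the introduction is given by $\int_\delta^{\Phi_\tau(\delta)}du/\omega(u)=\tau$. It increases in $\tau$ and $\delta$, and

$$\Phi_\tau\circ\Phi_{\tau'}=\Phi_{\tau+\tau'},\qquad\Phi_\tau(\delta)\ge\delta+\tau\omega(\delta),\qquad\Phi_\tau(a\delta)\le a\Phi_\tau(\delta)\quad(a\ge1).\tag{3.2}$$

The last inequality follows from $\omega(au)\le a\omega(u)$. Define $\Phi_\tau(0)$ by continuity. For $\tau>0$ it vanishes exactly when $\omega$ satisfies *Osgood's condition*, $\int_0^1du/\omega(u)=\infty$.

We give two sufficient conditions for uniqueness, and then a construction which works whenever the series in Theorem 3.1 converges.

**Proposition 3.1.** *Let $K$ be continuous, with $K(s,s)=1$ and with modulus $\omega$ in $t$. If $\|f\|\le1$, then $\|Jf\|\le\Phi_4(\|Vf\|)$. In particular, $V$ is injective if $\omega$ satisfies Osgood's condition.*

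*Proof.* Let $F=Jf$ and $y=Vf$. For $h>0$ put $k_h(s,t)=h^{-1}\int_t^{t+h}k(s,u)\,du$. Then $k_h(s,s)=0$, $|k-k_h|\le\omega(h)$ and $|\partial_tk_h|\le\omega(h)/h$. Integration by parts in $F=y-\int(k-k_h)f-\int k_hf$ gives

$$|F(s)|\le|y(s)|+\omega(h)\Big(1+\frac1h\int_0^s|F|\Big).$$

Fix $\delta>\|y\|$ and take $h=h(s)=\Phi_{2s}(\delta)$. On any initial interval where $\int_0^s|F|\le h(s)$, we obtain $|F|\le|y|+2\omega(h)=|y|+h'$, and so

$$\int_0^s|F|\le\|y\|+h(s)-\delta<h(s).$$

By continuity these inequalities hold on all of $[0,1]$. Thus $\|F\|\le\delta+2\omega(\Phi_2(\delta))\le\Phi_4(\delta)$. Let $\delta$ decrease to $\|y\|$. ∎

**Proposition 3.2.** *Let $K\in\mathcal K(\omega_1,\omega_2)$. Suppose that there are numbers $\rho_j\in(0,1]$, $j\ge0$, with*

$$\max\{\omega_1(\rho_{j+1}),\omega_2(\rho_{j+1})\}\le\tfrac14\omega_1(\rho_j),\qquad\sum_j\frac{\rho_j}{\omega_1(\rho_j)}=\infty .$$

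*Then $V$ is injective.*

*Proof.* Put $\epsilon_j=\omega_1(\rho_j)$ and $\ell_j=\rho_j/\epsilon_j$. Both sequences are nonincreasing, and $\epsilon_{j+1}\le\epsilon_j/4$. After discarding finitely many terms we may assume $\epsilon_0\le1/48$. Let $h_j$ be the power of $2$ in $(\rho_j/2,\rho_j]$, and let $E_j$ denote averaging over the dyadic intervals of length $h_j$.

Suppose $Vf=0$ and $\|f\|_{L_1}=1$. Let $F=Jf$, let $f_a$ be the product of $f$ with the indicator of $[0,a]$, and set

$$U(b)=\sup\{2^{-j}\|E_jf_a\|_{L_1}:j\ge0,\ 0\le a\le b\}.$$

This function is continuous and nondecreasing, with $U(0)=0<U(1)$.

Let $s,s'\le b$ and $|s-s'|\le h_j$. Put $g=k(s,\cdot)-k(s',\cdot)$, so that $F(s)-F(s')=-\int gf_b$. We have $|g|\le\epsilon_j$. For $i>j$ we also have

$$|(E_{i+1}-E_i)g|\le2\omega_2(\rho_i)\le2\cdot4^{j-i}\epsilon_j .$$

The expansion $g=E_{j+1}g+\sum_{i>j}(E_{i+1}-E_i)g$ converges uniformly. In pairing its terms with $f_b$, we may replace $f_b$ by $E_{j+1}f_b$ and $E_{i+1}f_b$ respectively. Hence

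$$|F(s)-F(s')|\le\epsilon_jU(b)\Big(2^{j+1}+\sum_{i>j}2\cdot4^{j-i}2^{i+1}\Big)=6\cdot2^j\epsilon_jU(b).$$

If $b'\le a\le b$, then $[b',a]$ overlaps at most $(b-b')/h_j+2$ dyadic intervals of length $h_j$. Therefore

$$2^{-j}\|E_j(f_a-f_{b'})\|_{L_1}\le12\Big(\frac{b-b'}{\ell_j}+\epsilon_j\Big)U(b).\tag{3.3}$$

For each large $m$ choose $b_m$ with $U(b_m)=2^{-m}$. Then $b_{m+1}<b_m$. Indices $j>m$ contribute at most $2^{-m-1}$ to the supremum defining $U(b_m)$, so only $j\le m$ matter. By (3.3),

$$2^{-m}\le2^{-m-1}+12\Big(\frac{b_m-b_{m+1}}{\ell_m}+\frac1{48}\Big)2^{-m}.$$

Thus $b_m-b_{m+1}\ge\ell_m/48$, contradicting $\sum\ell_m=\infty$. ∎

All our examples come from one construction. Let $\chi$ be the continuous function of period $1$ which is linear between multiples of $1/4$ and whose values at $0,\frac14,\frac12,\frac34$ are $\sqrt{3/2}$ times $0,1,-2,1$. Direct calculation gives

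$$\int_0^1\chi=\int_0^1t\chi=0,\quad\int_0^1\chi^2=1,\quad|\chi|\le\tfrac52,\quad|\chi'|\le15,\quad\Big|\int_0^t\chi\Big|\le\tfrac14 .\tag{3.4}$$

**Definition 3.2.** A *chain* is a finite or infinite sequence of numbers $h_j>0$ and nonoverlapping intervals $I_j\subset[0,1]$, such that $I_{j+1}$ lies to the left of $I_j$ and the endpoints of $I_j$ are multiples of $h_j$. We put $\varphi_j(t)=|I_j|^{-1/2}\chi(t/h_j)$ on $I_j$ and $\varphi_j=0$ elsewhere, and define

$$Sf=2\sum_j\langle f,\varphi_{j+1}\rangle\varphi_j .$$

The $\varphi_j$ are continuous and orthonormal. Moreover $J\varphi_j$ is supported in $I_j$, and $\|J\varphi_j\|\le h_j/4$. Note that every interval of length $L+2h_j$ contains an admissible $I_j$ of length at least $L$.

**Proposition 3.3.** *Put $d_j=(|I_j||I_{j+1}|)^{1/2}$. If*

$$16h_j/d_j\le\min\{\omega_1(h_j),\omega_2(h_{j+1})\}\tag{3.5}$$

*for all consecutive indices, then $V=J(I-S)$ is a Volterra operator with kernel in $\mathcal K(\omega_1,\omega_2)$. Also $|k|\le\sup_j\omega_1(h_j)$.*

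*Proof.* Here $k(s,t)=-2\sum_j(J\varphi_j)(s)\varphi_{j+1}(t)$, which vanishes for $t\ge s$. For fixed $s$, or for fixed $t$, at most one term is not identically zero. By (3.4), the $j$th term is bounded by $2h_j/d_j$. Its increments over a distance $u$ in $s$ and in $t$ are at most

$$\frac{25h_j}{2d_j}\min\{1,u/h_j\}\qquad\text{and}\qquad\frac{15h_j}{2d_j}\min\{1,u/h_{j+1}\},$$

respectively. By (3.5), these do not exceed $\omega_1(u)$ and $\omega_2(u)$. ∎

**Theorem 3.1.** *Let $\omega_1,\omega_2$ be moduli and let $\omega=\min\{\omega_1,\omega_2\}$. Define $r_j$ by $r_0=1$ and $\omega_2(r_{j+1})=\frac14\omega(r_j)$, and consider the series*

$$\sum_{j\ge0}\frac{r_j}{\omega(r_j)}.\tag{3.6}$$

*(a) If (3.6) diverges, then $N(V)=\{0\}$ for every $K\in\mathcal K(\omega_1,\omega_2)$.*

*(b) If (3.6) converges, then for some $K\in\mathcal K(\omega_1,\omega_2)$ the space $N(V)$ contains infinitely many linearly independent continuous functions. For this kernel there is an $x\in C_c^\infty(0,1)$ to which no Krylov method with data $Vx$ converges.*

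*Proof.* By concavity, $\omega_2(r_{j+1})\le\omega_2(r_j)/4\le\omega_2(r_j/4)$. Hence $r_{j+1}\le r_j/4$. The terms $\ell_j=r_j/\omega(r_j)$ are nonincreasing.

(a) Split the indices according as $\omega_2(r_j)\le\omega_1(r_j)$ or not. If the first part of (3.6) diverges, then $\omega_2$ satisfies Osgood's condition, because

$$\int_{r_{j+1}}^{r_j}\frac{du}{\omega_2(u)}\ge\frac{3r_j}{4\omega_2(r_j)}.$$

Proposition 3.1 then applies. Otherwise the second part diverges. List its $r_j$ in decreasing order as $\rho_0,\rho_1,\dots$. Then

$$\omega_1(\rho_{i+1})<\omega_2(\rho_{i+1})\le\tfrac14\omega(\rho_i)=\tfrac14\omega_1(\rho_i),$$

and Proposition 3.2 applies.

(b) Take $h_j=r_j$ and $|I_j|\ge64\ell_{j-1}+2^{-j}$ for $j\ge j_0$. Since $\sum(64\ell_{j-1}+2^{-j}+2r_j)<\infty$, such a chain fits into any prescribed interval when $j_0$ is large. We have $d_j\ge64\ell_j$, and the right side of (3.5) is $\omega(r_j)/4$. So (3.5) holds.

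The function $f=\sum_{j\ge j_0}2^{-j}\varphi_j$ satisfies $Sf=f$, and thus $Vf=0$. It is continuous because $|\varphi_j|\le\frac522^{j/2}$.

Now place one such chain in each of infinitely many disjoint intervals and add the resulting functions $k$. Each line $s=\text{const}$ or $t=\text{const}$ still meets at most one nonzero term, so (3.1) persists. Each of the functions $f$ remains in $N(V)$. Finally, choose $x\in C_c^\infty(0,1)$ outside the closed proper subspace $N(V)^\perp$, which contains all the iterates. ∎

**Remark 3.1.** For $\omega_1=\omega_2$, Proposition 3.1 and the proof above show that the criterion is Osgood's condition. In general, Osgood's condition on $\min\{\omega_1,\omega_2\}$ is not sufficient. Let $\omega_2(r)=r^\gamma$ with $0<\gamma<1$, and let $\omega_1(r)=r(\log\log1/r)^a$ for small $r$, with $a>0$. Then $\log r_{j+1}/\log r_j\to1/\gamma$, so $\log\log(1/r_j)\sim j\log(1/\gamma)$. The terms of (3.6) are of order $j^{-a}$. Uniqueness therefore fails for $a>1$, although $\omega_1$ satisfies Osgood's condition for every $a$.

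**Remark 3.2.** Reflection of $[0,1]$ turns $V^*$ into the Volterra operator with kernel $K(1-t,1-s)$. Thus $R(V)$ is dense for all $K\in\mathcal K(\omega_1,\omega_2)$ exactly when the series formed with the two moduli interchanged diverges.

## 4. Rates of Convergence of Cimmino's Method and the Method of Steepest Descent.

Fix a modulus $\omega$, put $\tau_0=1/512$, and let

$$M=\{J^*w:\|w\|\le1\}=\{x\text{ absolutely continuous}:x(1)=0,\ \|x'\|\le1\}.$$

For a given method, applied to the data $y=Vx$, define

$$\mathcal E_n=\sup\{\|x_n-x\|:K\in\mathcal K(\omega,\omega),\ x\in M\}.$$

For $x\in M$ we have $|\langle f,x\rangle|\le\|Jf\|$. Proposition 3.1 and (3.2) therefore show that

$$\text{(2.1) holds with }\epsilon=\Phi_4(\sigma)\text{ for every }\sigma>0.\tag{4.1}$$

For the lower bounds we use a finite chain to make a function of $M$ depend on very small singular values.

**Proposition 4.1.** *Let $r$ be a power of $2$ with $r\le\epsilon_0\le1/16$. Let $\epsilon$ be the largest power of $2$ not exceeding $\min\{\epsilon_0,\Phi_{\tau_0}(r)\}$, so that $\epsilon\ge r$. There are a Lipschitz kernel $K\in\mathcal K(\omega,\omega)$ and a function $v$ such that:*

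*(a) $V$ is injective, $\|V-J\|\le\epsilon$, $|k|\le\omega(\epsilon)$, and $k$ is supported in $[0,\frac12]^2$;*

*(b) $v$ is supported in $[0,\frac12]$, $2v\in M$, and $\|v\|\le\epsilon$;*

*(c) $\|Pv\|\ge\epsilon/60$, where $P$ is the spectral projection of $A=V^*V$ for $[0,r^4/\epsilon^2]$.*

*Proof.* Write $\epsilon=2^mr$. For $0\le j\le m$ put $h_j=2^{-j}\epsilon$ and $\ell_j=h_j/\omega(h_j)$. If $m=0$, take $I_0=[0,r]$ and $S=0$. Otherwise require $|I_j|\ge32\ell_{\max\{j,1\}}$. Since $\ell_j\le2\int_{h_j}^{2h_j}du/\omega(u)$, we have

$$\sum_{j=1}^m\ell_j\le2\int_r^\epsilon\frac{du}{\omega(u)}\le2\tau_0 .$$

The chain thus fits into an interval of length $128\tau_0+4\epsilon\le\frac12$, and we place it in $[0,\frac12]$. Also $d_j\ge32\ell_{j+1}$, which is (3.5).

Let $V=J(I-S)$. It is injective because $S$ is nilpotent. The functions $J\varphi_j$ have nonoverlapping supports, so $\|JS\|\le2\max\|J\varphi_j\|\le\epsilon$. With Proposition 3.3 this proves (a). The function $v=\epsilon\varphi_0/30$ satisfies (b).

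For (c), let $f=\sum_{j=0}^m2^{-j}\varphi_j$. Then $(I-S)f=2^{-m}\varphi_m$, and so

$$\|Vf\|\le\frac{r^2}{4\epsilon},\qquad\|f\|^2\le\frac43,\qquad\langle f,\varphi_0\rangle=1.\tag{4.2}$$

It follows that $\|(I-P)f\|\le\frac14$. Hence $1\le\|f\|\,\|P\varphi_0\|+\frac14$, which gives $\|P\varphi_0\|\ge\frac12$. ∎

We shall use repeatedly that, for any $u$, at least one choice of sign gives $\|P(u\pm v)\|\ge\|Pv\|$.

**Theorem 4.1.** *For every modulus $\omega$ and all $n\ge1$, Cimmino's method and the method of steepest descent satisfy*

$$c\min\{1,\Phi_{\tau_0}(n^{-1/2})\}\le\mathcal E_n\le C\,\Phi_4(n^{-1/2}).$$

*Here $c>0$ is absolute and $C$ depends only on $\omega$. The lower bound holds even if only injective operators $V$ are admitted.*

*Proof.* For the upper bound, apply (4.1) and Proposition 2.1(a) with $\sigma=n^{-1/2}$. It remains to bound $\gamma$ from below.

For steepest descent use $\|V\|\le1+\omega(1)$. For Cimmino's method, $\gamma=4(\beta-\|V\|^2)/\beta^2$, which is positive when $V$ has rank greater than one. This is the case here: for each $a<1$, the image of the indicator of $[a,1]$ vanishes on $[0,a]$ and is positive just to the right of $a$. The class $\mathcal K(\omega,\omega)$ is compact in the uniform norm and $\gamma$ is continuous on it. So $\gamma$ has a positive minimum.

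For the lower bound let $u(t)=(1-t)/2$. We first find absolute constants $\epsilon_0\le1/16$ and $\bar\alpha$ such that every step satisfies $\alpha_i\le\bar\alpha$ whenever $\|V-J\|\le\epsilon_0$ and $\|x-u\|\le\epsilon_0$. Since $\|J\|=2/\pi$, we have $\frac12\le\|V\|\le1$. In Cimmino's method, therefore, $\alpha_i\le2/\|V\|^2\le8$.

For steepest descent, put $z_i=Ae_i/\|Ae_i\|$ and $\zeta_i=\|Az_i-\alpha_i^{-1}z_i\|$, noting that $\alpha_i^{-1}=\langle Az_i,z_i\rangle$. If $\zeta_i>0$, then $z_{i+1}$ is defined and orthogonal to $z_i$, and

$$Az_i=\alpha_i^{-1}z_i-\zeta_iz_{i+1}.$$

Thus $\zeta_{i+1}\ge|\langle Az_{i+1},z_i\rangle|=\zeta_i$. Also $\zeta_i^2\le\|Az_i\|^2\le\alpha_i^{-1}$, so $\alpha_i\le\zeta_0^{-2}$.

When $V=J$ and $x=u$, the function $z_0$ is a polynomial. It is not an eigenfunction, since $J^*J$ raises degrees by two. Hence $\zeta_0>0$ in this case, and continuity in $(V,x)$ supplies $\epsilon_0$ and $\bar\alpha$.

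Now let $r$ be the largest power of $2$ not exceeding $\min\{\epsilon_0,(2\bar\alpha)^{-1/2}\}\,n^{-1/2}$, and apply Proposition 4.1. Choose $x=u\pm v\in M$ with $\|Px\|\ge\epsilon/60$. For $0\le\lambda\le r^4/\epsilon^2\le r^2$,

$$\prod_{i<n}(1-\alpha_i\lambda)\ge1-n\bar\alpha r^2\ge\tfrac12 .$$

Hence $\|e_n\|\ge\epsilon/120$. By (3.2), $\epsilon$ is at least an absolute multiple of $\min\{1,\Phi_{\tau_0}(n^{-1/2})\}$. ∎

**Corollary 4.1.** *For either method, $\mathcal E_n=O(n^{-1/2})$ if and only if $\omega(r)=O(r)$ as $r\to0$. Moreover, $\mathcal E_n\to0$ if and only if $\omega$ satisfies Osgood's condition.*

*Proof.* We have $\Phi_\tau(\delta)\ge\tau\omega(\delta)$, while $\omega(r)\le Lr$ implies $\Phi_\tau(\delta)\le e^{L\tau}\delta$. This gives the first assertion. The second follows from the description of $\Phi_\tau(0)$ after (3.2). ∎

## 5. The Conjugate Gradient Method and Lower Bounds for All Krylov Methods.

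Conjugate gradients can remove an isolated small singular value quickly, so Proposition 4.1 does not suffice by itself. We add to the solution a second part, supported where the kernel is constant, which forces every good polynomial to stay away from zero near the origin.

**Proposition 5.1.** *Let $H\subset[\frac12,1]$ be an interval. There are a constant $c_H\in(0,1/16]$, depending only on $|H|$, and for each $n\ge1$ a function $\psi$ supported in $H$ with $2\psi\in M$, which have the following property.*

*Let $k$ be continuous and supported in $[0,\frac12]^2$, and let $x\in L_2$ equal $\kappa\psi$ on $H$, with $\kappa>0$. Suppose $0<r\le\min\{\epsilon,c_Hn^{-2}\}$, and let $P$ be the spectral projection of $A$ for $[0,r^4/\epsilon^2]$. Then*

$$D_n(V,x)\ge\min\{\kappa\epsilon,\tfrac12\|Px\|\}.$$

*Proof.* We first construct $\psi$. Put $a=|H|/(100n)$ and $\rho=a/n$, and let $t_0$ be the midpoint of $H$. Let $w_0(t)=\rho^{-1/2}e^{-(t-t_0)/\rho}$ on $[t_0,t_0+\rho]$, and $w_0=0$ elsewhere. Then $\|w_0\|\le1$, and its Fourier transform $\hat w_0(\xi)=\int w_0(t)e^{-i\xi t}dt$ satisfies

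$$|\hat w_0(\xi)|^2=\frac{\rho\,|1-e^{-1-i\rho\xi}|^2}{1+\rho^2\xi^2}\ge\frac{\rho}{4(1+\rho^2\xi^2)} .$$

Let

$$b(z)=\sum_{j=0}^{3n-1}\binom{6n-1}{j}z^j(1-z)^{6n-1-j},\qquad z(\xi)=\Big(\frac{\sin2a\xi}{2a\xi}\Big)^2 .$$

Thus $b(z)$ is the probability that successes form a minority in $6n-1$ trials with success probability $z$. In particular $0\le b\le1$ on $[0,1]$ and $b\ge\frac12$ on $[0,\frac12]$. Also $(1-z)^{3n}$ divides $b$.

Since $z(\xi)$ is the transform of a probability density on $[-4a,4a]$, the function $b(z(\xi))$ is the transform of a real measure on $[-24an,24an]$. Define $w$ by $\hat w=\hat w_0\,b(z)$. Then $w$ is real and supported in the interior of $H$, and $\|w\|\le1$. Furthermore $|\hat w|\ge\frac12|\hat w_0|$ for $|\xi|\ge1/a$, and $\hat w$ vanishes at $0$ to order at least $6n\ge4n+1$.

Put $\psi=\frac12Jw$. Because the moments of $w$ of orders $0,\dots,4n$ vanish, the functions $J^j\psi$ with $0\le j\le4n$ are supported in the interior of $H$ and have transforms $(i\xi)^{-j}\hat\psi$. In particular $2\psi\in M$.

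Next we isolate the contribution of $\psi$ to the error. If $g$, $Jg$ and $J^2g$ are supported in the interior of $H$, then $Vg=Jg$ and $Ag=J^*Jg=-J^2g$. Hence, for every polynomial $q$ of degree at most $2n$, the function $q(A)\psi=q(-J^2)\psi$ is supported in $H$.

Fix $p\in\Pi_n$ and put $\eta=\|p(A)\psi\|$. Then

$$\langle p(A)x,p(A)\psi\rangle=\langle x,p(A)^2\psi\rangle=\kappa\eta^2,$$

and so

$$\|p(A)x\|\ge\kappa\eta.\tag{5.1}$$

We now show that a small $\eta$ restricts $p$ near zero. Below, $c$ and $C$ denote positive absolute constants. Plancherel's theorem and the substitution $1/\xi=a\sin\theta$ give

$$\eta^2\ge c\int_{|\xi|\ge1/a}\frac{p(\xi^{-2})^2}{\xi^2}\,\frac{\rho\,d\xi}{1+\rho^2\xi^2}
=c\,a^2n\int_{-\pi/2}^{\pi/2}p(a^2\sin^2\theta)^2\,\frac{\sin^2\theta\cos\theta}{1+n^2\sin^2\theta}\,d\theta .$$

Consider the odd trigonometric polynomial

$$Q(\theta)=p(a^2\sin^2\theta)\cos\theta\,\frac{\sin n\theta}{n}.$$

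It has degree at most $4n$, its square has period $\pi$, and $Q'(0)=1$. Since

$$\frac{\sin^2n\theta}{n^2}\le\min\{\sin^2\theta,n^{-2}\}\le\frac{2\sin^2\theta}{1+n^2\sin^2\theta},$$

we obtain $\int_{-\pi}^{\pi}Q^2\le C\eta^2/(a^2n)$. The Schwarz inequality, applied to the Fourier coefficients, gives $\max|Q|\le C\eta/a$. Bernstein's inequality then gives $\max|Q'''|\le Cn^3\eta/a$. By Taylor's formula, for $0<\theta\le\pi/2$,

$$\theta\,|p(a^2\sin^2\theta)|\ge Q(\theta)\ge\theta-Cn^3\eta\,\theta^3/a .$$

Since $\theta\le\frac\pi2\sin\theta$, it follows that

$$|p(\lambda)|\ge1-C_Hn^6\eta\lambda\qquad(0\le\lambda\le a^2),\tag{5.2}$$

where $C_H$ depends only on $|H|$.

Choose $c_H\le|H|/100$ with $C_Hc_H^3\le\frac12$. If $\eta\ge\epsilon$, then (5.1) gives $\|p(A)x\|\ge\kappa\epsilon$. If $\eta<\epsilon$ and $0\le\lambda\le r^4/\epsilon^2$, then $\lambda\le r^2\le a^2$ and $\eta\lambda\le r^4/\epsilon\le r^3$. In this case (5.2) gives $|p(\lambda)|\ge\frac12$, so $\|p(A)x\|\ge\frac12\|Px\|$. ∎

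**Theorem 5.1.** *For every modulus $\omega$ and all $n\ge1$, the worst-case error $\mathcal E_n$ of the conjugate gradient method satisfies*

$$c\min\{1,\Phi_{\tau_0}(n^{-2})\}\le\sup_{K\in\mathcal K(\omega,\omega),\ x\in M}D_n(V,x)\le\mathcal E_n\le5\,\Phi_5(n^{-2}),$$

*where $c>0$ is absolute. The first inequality holds even if only injective operators $V$ are admitted.*

*Proof.* Let $m=\lceil n/2\rceil$, and let $E$ denote averaging over $m$ equal subintervals. The function $J(I-E)f$ vanishes at the division points, so $\|J(I-E)\|\le1/m$. The kernel of $(V-J)(I-E)$ is bounded by $\omega(1/m)$. Hence

$$\|V-VE\|\le m^{-1}+\omega(m^{-1})\le m\big(m^{-2}+\omega(m^{-2})\big)\le m\,\Phi_1(m^{-2}).$$

As $VE$ has rank at most $m$, Proposition 2.1(b) applies with $\sigma=\Phi_1(m^{-2})$. By (4.1) and (3.2),

$$\|e_n\|\le2^{1/4}\Phi_5(m^{-2})\le5\,\Phi_5(n^{-2}).$$

For the lower bound take $H=[\frac12,1]$ and $\epsilon_0=1/16$, and let $r$ be the largest power of $2$ not exceeding $c_Hn^{-2}$. Take $K$, $v$ and $\epsilon$ from Proposition 4.1, and choose $x=\psi\pm v\in M$ with $\|Px\|\ge\epsilon/60$. Proposition 5.1 gives $D_n(V,x)\ge\epsilon/120$, and (3.2) completes the proof. ∎

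So far the examples depend on $n$. They can be superposed, because the two vanishing moments in (3.4) make chains of very different scales exactly orthogonal.

**Theorem 5.2.** *Suppose that $\omega$ satisfies Osgood's condition and that $\omega(r)/r\to\infty$ as $r\to0$. There are a kernel $K\in\mathcal K(\omega,\omega)$ and a function $x\in M$ such that $V$ is injective and*

$$D_n(V,x)\ge\Phi_{\tau_0/4}(n^{-2})\quad\text{for infinitely many }n.$$

*Proof.* Choose disjoint intervals $H_1,H_2,\dots$ in $[\frac12,1]$. We select $n_1<n_2<\cdots$ recursively. Given $n_i$, let $\psi_i$ be the function of Proposition 5.1 for $H_i$ and $n_i$, and let $r_i$ be the largest power of $2$ not exceeding $c_{H_i}n_i^{-2}$.

Apply Proposition 4.1 to the modulus $\omega/2$, whose flow is $\Phi_{\tau/2}$, with $r=r_i$ and $\epsilon_0=1/16$. Denote the resulting objects by $\epsilon_i,k_i,S_i,v_i$, and the function in (4.2) by $f_i$. By Osgood's condition, $\epsilon_i\to0$ as $n_i\to\infty$. We take $n_i$ so large that:

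(i) $\omega(\epsilon_i)\le2^{-i}$, and $\epsilon_i\le r_{i-1}/4$ if $i>1$;

(ii) $k_1+\dots+k_i$ has modulus $(1-2^{-i-1})\omega$ in each variable;

(iii) $2^{-i}\epsilon_i/120\ge\Phi_{\tau_0/4}(n_i^{-2})$.

Condition (i) clearly holds for large $n_i$. For (ii), the preceding sum is Lipschitz, so there is $u_0>0$ such that its increments over distances $u\le u_0$ are at most $\omega(u)/4$. Those of the new sum are then at most $3\omega(u)/4$. Over distances $u>u_0$, the new term adds at most $\omega(\epsilon_i)$, which is below $2^{-i-1}\omega(u_0)$ for large $n_i$. So (ii) follows by induction.

For (iii), put $z=\Phi_{\tau_0/4}(n_i^{-2})$, which tends to $0$ as $n_i\to\infty$. By (3.2), for large $n_i$,

$$\epsilon_i\ge\tfrac14c_{H_i}\Phi_{\tau_0/4}(z)\ge\tfrac1{16}c_{H_i}\tau_0\,\omega(z).$$

Since $\omega(z)/z\to\infty$, (iii) holds for large $n_i$.

By (i) and (ii), the series $k=\sum k_i$ converges uniformly and defines a kernel $K\in\mathcal K(\omega,\omega)$. Its operator $V=J-\sum JS_i$ is injective by Proposition 3.1.

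Each period of a function $\varphi_j$ in the $i$th chain is a dyadic interval of length at most $r_{i-1}/4$. All functions of the earlier chains are linear on such an interval. By (3.4), different chains are therefore orthogonal, and $S_lf_i=0$ for $l\ne i$. Thus (4.2) holds for $f_i$ with the final operator $V$. As in Proposition 4.1, we conclude that $\|P_iv_i\|\ge\epsilon_i/60$, where $P_i$ is the spectral projection of the final $A$ for $[0,r_i^4/\epsilon_i^2]$.

Let

$$x=\sum_{i\ge1}2^{-i}(\psi_i\pm v_i)\in M,$$

with independent fair signs. Whatever the other signs are, at least one choice of the $i$th sign gives $\|P_ix\|\ge2^{-i}\epsilon_i/60$. Each of these events has probability at least $\frac12$, so with positive probability infinitely many occur. Fix such signs. Since $x=2^{-i}\psi_i$ on $H_i$, Proposition 5.1 and (iii) give the assertion for the corresponding $n_i$. ∎

**Remark 5.1.** For $\omega(r)=Lr$ we have $\Phi_\tau(\delta)=e^{L\tau}\delta$, and the worst-case orders are exactly $n^{-1/2}$ and $n^{-2}$.

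If $\omega(r)=Lr\log(1/r)$ for small $r$, then $\Phi_\tau(\delta)=\delta^{\exp(-L\tau)}$ for small $\delta$. For large $n$, Theorem 5.1 reads

$$c\,n^{-2\exp(-L/512)}\le\mathcal E_n\le5\,n^{-2\exp(-5L)}.$$

A power rate survives, but its exponent decreases exponentially with the log-Lipschitz constant. Given $\gamma>0$, Theorem 5.2 with large $L$ yields one uniquely solvable equation on which no Krylov method has error $O(n^{-\gamma})$.

If $\omega(r)=r\log(1/r)\log\log(1/r)$ for small $r$, then $\Phi_\tau(\delta)=\exp\{-(\log1/\delta)^{\exp(-\tau)}\}$ for small $\delta$. Uniqueness still holds, but one equation now excludes all power rates.

## 6. Bibliographical Comments.

The three iterations, and their application to Volterra equations through the normal equation, are taken from Kammerer and Nashed [11]. Their rates were later sharpened under conditions of the form $x\in R((T^*T)^\nu)$. See Nemirovskii and Polyak [13] and Hanke [9] for conjugate gradients, including the gain from decay of the singular values, and Gilyazov and Gol'dman [8] for gradient methods. The orders for Lipschitz kernels in Remark 5.1 belong to that theory. It takes the range condition as a hypothesis, whereas Sections 4 and 5 prescribe the regularity of the kernel and of the solution separately.

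Proposition 2.1 uses standard arguments from these sources and from Hestenes and Stiefel [10]. The derivation of rates from a conditional stability estimate is familiar from Cheng and Yamamoto [3]. The monotonicity of $\zeta_i$ in Theorem 4.1 is Akaike's [1]. The polynomial $b$ is the maximally flat filter polynomial used by Daubechies [5].

Uniqueness for differentiable kernels goes back to Volterra. De Hoop and Ilmavirta [6, Theorem 12] treat kernels which are Lipschitz near the diagonal, and also allow Abel singularities. The closest earlier works known to us are Bughgeim's book [2], which discusses nondifferentiable kernels and nonuniqueness, and the paper of Komissarova and Chashchin [12], which gives examples of nonuniqueness in connection with moduli of continuity. We have not been able to compare their full texts with ours. Accordingly, we claim no priority for the existence of such examples, or for the uniqueness statements involving a single modulus. The contributions offered here are the criterion for an arbitrary pair of moduli and Theorems 4.1, 5.1 and 5.2, for which we know of no earlier counterpart.

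The comparison argument in Proposition 3.1 is Osgood's [14]. Examples which pass through infinitely many frequencies in finite time go back to Pliś [15]. For partial differential equations, an Osgood threshold for backward uniqueness appears in Del Santo and Prizzi [7], and a loss of regularity caused by log-Lipschitz coefficients in Colombini and Lerner [4]. These analogies suggested the form of the results.
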